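# A short proof of reliability of a residual-type estimator for mixed control-state constrained elliptic optimal control problems

Claude

*Autonomous unpublished manuscript*

**Abstract** For linear finite element approximations of a mixed control-state constrained elliptic control problem on a polygon, Hoppe and Kieweg bound the errors in the state, the control and a regularized adjoint state by a residual-type estimator, a data oscillation and a consistency error. The bound is uniform in the Lavrentiev parameter. We derive it from one identity for the consistency error and one application of Young's inequality, without using the complementarity conditions. We also give a short proof of efficiency up to data oscillations. The original estimator has no terms on the Neumann boundary. We prove its reliability whenever no maximal straight piece of that boundary is a single mesh edge, in particular for the Dirichlet problem, and we show by an example that this condition cannot simply be dropped. With the usual Neumann terms added, reliability holds on all shape-regular meshes.

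## 1 Introduction

Residual-type a posteriori error estimators are well understood for elliptic boundary value problems [15] and for optimal control problems with control constraints [3, 4, 7]. Pointwise state constraints are harder because their multipliers are measures. One remedy is Lavrentiev regularization, which replaces $y\le\psi$ by the mixed constraint $\varepsilon u+y\le\psi$ (cf., e.g., [9]). Error bounds should then be uniform in $\varepsilon$. Hoppe and Kieweg obtained such a bound in [6, Theorem 5.1] by adapting their analysis of pure state constraints [5]. It contains a consistency error which depends on the exact solution. Computable bounds for state constrained problems, with different estimators, were given later in [10, 11].

The proof in [6] splits the control error into four terms. These are treated by means of auxiliary states, two regularized multipliers, the complementarity conditions and three applications of Young's inequality. A further lemma passes from the control to the state and the adjoint state. We know of no other proof of this theorem. The general frameworks [3, 7] characterize the control by a variational inequality or a projection and do not involve this consistency error.

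In this paper, we evaluate the consistency error exactly before estimating anything. If $G$ is the control-to-state map and $e_u$ the control error, the consistency error is the positive part of

$$\alpha\|e_u\|_0^2+\|Ge_u\|_0^2+(\rho,e_u),$$

where $\rho$ consists of two ordinary Galerkin errors and the error in the shift control. Reliability can be read off from this formula. The splitting, the regularized multipliers and the complementarity conditions are not needed, and $\varepsilon$ has disappeared before the first inequality.

The ingredients are classical. The two Galerkin errors occur in [6, 7], and the symmetry of the state operator underlies [6, (5.12)]. Bounding a control error by a defect in the reduced gradient is the perturbation argument used, e.g., in [14]. Our contribution is to combine these into one identity. The only external result in the reliability proof is the standard quasi-interpolation estimate (3.3).

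The paper is organized as follows. Sections 2 and 3 introduce the continuous and the discrete problem, and Sect. 4 the estimator. Reliability is proved in Sect. 5 and efficiency in Sect. 6. Section 7 deals with the Neumann boundary, whose edges are left out of the estimator in [6]. There we show that they may be left out under a mild condition on the mesh, but not on every mesh. For numerical experiments we refer to [6].

## 2 The mixed control-state constrained problem

Let $\Omega\subset\mathbb R^2$ be a bounded polygonal Lipschitz domain. Its boundary is the disjoint union of $\Gamma_D$, a finite union of closed segments, and $\Gamma_N$. Either part may be empty. We write $(\cdot,\cdot)$ and $\|\cdot\|_0$ for the inner product and the norm of $L^2(\Omega)$, and $\|\cdot\|_1$ for the norm of $H^1(\Omega)$. An additional subscript indicates another domain of integration. We set

$$V:=\{v\in H^1(\Omega)\mid v|_{\Gamma_D}=0\},\qquad a(w,v):=(\nabla w,\nabla v)+c\,(w,v),$$

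where $c\ge0$ is a constant, and we assume $c>0$ or $\operatorname{meas}(\Gamma_D)>0$. Then $a(v,v)\ge\gamma\|v\|_1^2$ on $V$ for some $\gamma>0$. The operator $G:L^2(\Omega)\to V$ defined by $a(Gf,v)=(f,v)$, $v\in V$, satisfies

$$\|Gf\|_1\le\gamma^{-1}\|f\|_0. \tag{2.1}$$

It is self-adjoint in $L^2(\Omega)$, since $(f,Gg)=a(Gf,Gg)$ is symmetric in $f$ and $g$.

For $y^d,u^d\in L^2(\Omega)$, $\psi\in L^\infty(\Omega)$ and $\alpha,\varepsilon>0$, the control problem reads

$$\text{minimize }\ \tfrac12\|y-y^d\|_0^2+\tfrac\alpha2\|u-u^d\|_0^2\quad\text{subject to}\quad y=Gu,\quad \varepsilon u+y\le\psi .$$

Its optimality system, with a multiplier $\sigma\in L^2(\Omega)$, is

$$y=Gu,\qquad \bar p=G(y-y^d), \tag{2.2a}$$

$$\alpha(u-u^d)+\bar p+(\varepsilon+G)\sigma=0, \tag{2.2b}$$

$$\sigma\ge0,\qquad \varepsilon u+y\le\psi,\qquad(\sigma,\varepsilon u+y-\psi)=0. \tag{2.2c}$$

Here $\bar p$ is the regularized adjoint state. This is the system (2.6) of [6] with the adjoint state $p=\bar p+G\sigma$ eliminated.

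## 3 Finite element discretization

Let $\{\mathcal T_\ell\}$ be a shape-regular family of conforming triangulations of $\Omega$ such that $\Gamma_D$ is a union of edges. The remaining boundary edges are called Neumann edges, and $\mathcal E_\ell$ is the set of all interior and Neumann edges. We denote by $h_T$ and $h_E$ the diameters of a triangle $T$ and an edge $E$, and by $h_\ell$ the function equal to $h_T$ on each $T$.

The notation $A\lesssim B$ stands for $A\le CB$, where $C$ depends only on $\Omega$, $\Gamma_D$, $c$, $\alpha$ and the shape regularity. In particular, $C$ is independent of $\ell$, $\varepsilon$, $y^d$, $u^d$ and $\psi$.

Let $S_\ell$ be the space of continuous piecewise linear functions and $V_\ell:=S_\ell\cap V$. We define $G_\ell:L^2(\Omega)\to V_\ell$ by $a(G_\ell f,v_\ell)=(f,v_\ell)$, $v_\ell\in V_\ell$. Like $G$, it is self-adjoint in $L^2(\Omega)$. Given approximations $u_\ell^d,y_\ell^d,\psi_\ell\in S_\ell$ of the data, the discrete system (3.2) of [6] asks for $u_\ell,\sigma_\ell\in S_\ell$ and $y_\ell,\bar p_\ell\in V_\ell$ such that

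$$y_\ell=G_\ell u_\ell,\qquad \bar p_\ell=G_\ell(y_\ell-y^d), \tag{3.1a}$$

$$\alpha(u_\ell-u_\ell^d)+\bar p_\ell+(\varepsilon+G_\ell)\sigma_\ell=0, \tag{3.1b}$$

$$\min\{\sigma_\ell,\ \psi_\ell-\varepsilon u_\ell-y_\ell\}=0\quad\text{at all vertices}. \tag{3.1c}$$

Again, $p_\ell=\bar p_\ell+G_\ell\sigma_\ell$ has been eliminated. The errors to be estimated are

$$e_y:=y-y_\ell,\qquad e_u:=u-u_\ell,\qquad e_{\bar p}:=\bar p-\bar p_\ell. \tag{3.2}$$

We will use quasi-interpolation (see [2, 12, 15]): there is an operator $I_\ell:V\to V_\ell$ with

$$\|h_\ell^{-1}(v-I_\ell v)\|_0^2+\sum_{E\in\mathcal E_\ell}h_E^{-1}\|v-I_\ell v\|_{0,E}^2\lesssim\|v\|_1^2,\qquad v\in V. \tag{3.3}$$

## 4 The error estimator and the consistency error

Let $f\in L^2(\Omega)$ and $w_\ell:=G_\ell f$. For $E\in\mathcal E_\ell$, let the constant $j_E$ be the sum of the outer normal derivatives of $w_\ell$ on $E$, taken from the one or two triangles containing $E$. Elementwise integration by parts gives

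$$a((G-G_\ell)f,v)=(f-cw_\ell,v)-\sum_{E\in\mathcal E_\ell}(j_E,v)_E,\qquad v\in V. \tag{4.1}$$

Both sides vanish for $v\in V_\ell$. The associated residual estimator is

$$\eta_\ell[f]:=\Big(\|h_\ell(f-cw_\ell)\|_0^2+\sum_{E\in\mathcal E_\ell}h_E\|j_E\|_{0,E}^2\Big)^{1/2}. \tag{4.2}$$

We write $\eta_\ell^\circ[f]$ if the sum extends over the interior edges only. For the control problem we set

$$\eta_\ell:=\eta_\ell[u_\ell]+\eta_\ell[y_\ell-y^d],\qquad \eta_\ell^\circ:=\eta_\ell^\circ[u_\ell]+\eta_\ell^\circ[y_\ell-y^d]. \tag{4.3}$$

The estimator of [6] is $\eta^\circ_\ell$. It coincides with $\eta_\ell$ if $\Gamma_N=\emptyset$. We call a Neumann edge *isolated* if it shares no vertex with another, collinear Neumann edge. No isolated edge is left once every Neumann edge has been bisected.

The data oscillations are

$$osc_\ell(u^d):=\|u^d-u_\ell^d\|_0,\qquad osc_\ell(y^d):=\|h_\ell(y^d-y_\ell^d)\|_0 .$$

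The consistency error of [6, (4.10)] is $e_{c,\ell}:=\max(\delta_\ell,0)$, where

$$\delta_\ell:=(\sigma_\ell,\ \varepsilon(u-u_\ell)+G_\ell u-y_\ell)+(\sigma,\ \varepsilon(u_\ell-u)+Gu_\ell-y). \tag{4.4}$$

Finally, we introduce the Galerkin errors of the two equations in (3.1a),

$$r:=(G-G_\ell)u_\ell,\qquad s:=(G-G_\ell)(y_\ell-y^d).$$

Subtracting (3.1a) from (2.2a) gives

$$e_y=Ge_u+r,\qquad e_{\bar p}=Ge_y+s. \tag{4.5}$$

## 5 Reliability of the estimator

**Theorem 5.1** *Let $(y,u,\bar p,\sigma)$ and $(y_\ell,u_\ell,\bar p_\ell,\sigma_\ell)$ solve (2.2) and (3.1). Then*

$$\|e_y\|_1^2+\|e_u\|_0^2+\|e_{\bar p}\|_1^2\lesssim\eta_\ell^2+osc_\ell^2(u^d)+e_{c,\ell}. \tag{5.1}$$

*If $\mathcal T_\ell$ has no isolated Neumann edge, in particular if $\Gamma_N=\emptyset$, then (5.1) also holds with $\eta_\ell^\circ$ in place of $\eta_\ell$.*

The proof rests on two lemmas. The first is the identity announced in the introduction. The second is the usual residual bound for a single equation [15], whose proof we include.

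**Lemma 5.2** *With $\rho:=Gr+s-\alpha(u^d-u_\ell^d)$, we have*

$$\delta_\ell=\alpha\|e_u\|_0^2+\|Ge_u\|_0^2+(\rho,e_u). \tag{5.2}$$

*Proof* We insert $y=Gu$ and $y_\ell=G_\ell u_\ell$ in (4.4). Then we use, in turn, the self-adjointness of $G$ and $G_\ell$, equations (2.2b) and (3.1b), and (4.5):

$$\begin{aligned}
\delta_\ell&=(\sigma_\ell,(\varepsilon+G_\ell)e_u)-(\sigma,(\varepsilon+G)e_u)\\
&=((\varepsilon+G_\ell)\sigma_\ell-(\varepsilon+G)\sigma,\ e_u)\\
&=(\alpha e_u+e_{\bar p}-\alpha(u^d-u_\ell^d),\ e_u)\\
&=(\alpha e_u+G^2e_u+\rho,\ e_u).
\end{aligned}\tag{5.3}$$

Since $(G^2e_u,e_u)=\|Ge_u\|_0^2$, this is (5.2). □

**Lemma 5.3** *For every $f\in L^2(\Omega)$, we have $\|(G-G_\ell)f\|_1\lesssim\eta_\ell[f]$.*

*Proof* Let $e:=(G-G_\ell)f$. By Galerkin orthogonality, (4.1), the Cauchy–Schwarz inequality and (3.3),

$$\gamma\|e\|_1^2\le a(e,e)=a(e,e-I_\ell e)\lesssim\eta_\ell[f]\,\|e\|_1. \qquad\square$$

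*Proof of Theorem 5.1* Young's inequality $(\rho,e_u)\ge-\frac\alpha2\|e_u\|_0^2-\frac1{2\alpha}\|\rho\|_0^2$ turns (5.2) into

$$\alpha\|e_u\|_0^2\le2e_{c,\ell}+\alpha^{-1}\|\rho\|_0^2 .$$

Lemma 5.3 gives $\|r\|_1+\|s\|_1\lesssim\eta_\ell$. Hence, by (2.1) and (4.5),

$$\|\rho\|_0\lesssim\eta_\ell+osc_\ell(u^d),\qquad \|e_y\|_1+\|e_{\bar p}\|_1\lesssim\|e_u\|_0+\eta_\ell ,$$

and (5.1) follows. For $\Gamma_N=\emptyset$ the proof is complete. If there are Neumann edges but none is isolated, then $\eta_\ell\lesssim\eta_\ell^\circ$ by Lemma 7.1 below. □

*Remark 5.4* Conditions (2.2c) and (3.1c) were not used. The parameter $\varepsilon$ leaves the argument together with the multipliers in the third line of (5.3), which explains why the constant does not depend on it.

*Remark 5.5* As in [6], the term $e_{c,\ell}$ is not computable. By (5.2) it controls, and is controlled by, $\|e_u\|_0^2$ up to a multiple of $\|\rho\|_0^2$. The approximate bounds for $e_{c,\ell}$ proposed in [6, (5.20)] are not part of the theorem, and we make no claim about them.

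## 6 Efficiency of the estimator

Solving (4.5) for $r$ and $s$ leads to the converse estimate.

**Theorem 6.1** *For solutions of (2.2) and (3.1), we have*

$$(\eta_\ell^\circ)^2\le\eta_\ell^2\lesssim\|e_y\|_1^2+\|e_u\|_0^2+\|e_{\bar p}\|_1^2+osc_\ell^2(y^d), \tag{6.1}$$

$$e_{c,\ell}\lesssim\|e_u\|_0^2+\|e_{\bar p}\|_0^2+osc_\ell^2(u^d). \tag{6.2}$$

Estimate (6.1) is [6, Theorem 6.1], read with the generic constant also in front of the oscillation, which is the form that the proof there yields. Estimate (6.2) shows that the consistency error is efficient too. Thus the two sides of (5.1) are equivalent up to data oscillations.

We replace the separate element and edge arguments of the bubble function technique [15] by one test function with prescribed moments. The device is close to the biorthogonal system of Kreuzer and Veeser [8, Sect. 3.4].

**Lemma 6.2** *For all $f\in L^2(\Omega)$ and $f_\ell\in S_\ell$, we have*

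$$\eta_\ell[f]\lesssim\|(G-G_\ell)f\|_1+\|h_\ell(f-f_\ell)\|_0 .$$

*Proof* Let $g:=f_\ell-cG_\ell f$ and $N^2:=\|h_\ell g\|_0^2+\sum_{E\in\mathcal E_\ell}h_E\|j_E\|_{0,E}^2$. Since $\eta_\ell[f]\le N+\|h_\ell(f-f_\ell)\|_0$, it suffices to estimate $N$.

A quartic polynomial on a triangle $T$ is uniquely specified by its vertex values, its $L^2$-projections onto $P_2(E)$ on the three edges, and its $L^2$-projection onto $P_1(T)$. Indeed, these are 15 conditions. Suppose they all vanish, and let $\lambda_i$ be the barycentric coordinates. On an edge the polynomial has the form $\lambda_i\lambda_jq$ with $q\in P_2(E)$ and is orthogonal to $q$, so it vanishes there. It then has the form $\lambda_1\lambda_2\lambda_3q$ with $q\in P_1(T)$ and vanishes for the same reason. The argument also shows that the trace on an edge depends only on the data of that edge.

Hence there is a piecewise quartic $v\in V$ which vanishes at all vertices and on $\Gamma_D$, and whose projections are $-h_Ej_E$ on each $E\in\mathcal E_\ell$ and $h_T^2g$ on each $T$. For this $v$, (4.1) becomes

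$$N^2=a((G-G_\ell)f,v)-(f-f_\ell,v). \tag{6.3}$$

The conditions defining $v$ are affine invariant. Equivalence of norms on the reference triangle therefore gives

$$h_T^{-2}\|v\|_{0,T}^2\lesssim h_T^2\|g\|_{0,T}^2+\sum_{E\in\mathcal E_\ell,\ E\subset\partial T}h_E\|j_E\|_{0,E}^2 .$$

Summation and the inverse inequality yield $\|v\|_1+\|h_\ell^{-1}v\|_0\lesssim N$. The assertion now follows from (6.3) and the Cauchy–Schwarz inequality. □

*Proof of Theorem 6.1* We apply Lemma 6.2 with $f=f_\ell=u_\ell$, and with $f=y_\ell-y^d$, $f_\ell=y_\ell-y_\ell^d$. By (4.5),

$$\eta_\ell\lesssim\|e_y-Ge_u\|_1+\|e_{\bar p}-Ge_y\|_1+osc_\ell(y^d),$$

and (2.1) gives (6.1). Estimate (6.2) follows from the third line of (5.3). □

## 7 The Neumann boundary

In [6], the bound of Lemma 5.3 is invoked for the interior estimator $\eta_\ell^\circ[f]$. For $\Gamma_N\ne\emptyset$ this needs a justification, which the next lemma provides. It uses Galerkin orthogonality to compare different parts of the residual, in the spirit of [1].

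**Lemma 7.1** *If $\mathcal T_\ell$ has no isolated Neumann edge, then $\eta_\ell[f]\lesssim\eta_\ell^\circ[f]$ for all $f\in L^2(\Omega)$.*

*Proof* Let $E$ be a Neumann edge, and let $E'$ be a collinear Neumann edge meeting it at a vertex $z$. Below, $T$ runs over the triangles and $F$ over the interior edges containing $z$. The nodal basis function of $z$ belongs to $V_\ell$. Inserting it in (4.1), we find

$$|h_Ej_E+h_{E'}j_{E'}|\le2\sum_Th_T\|f-cw_\ell\|_{0,T}+\sum_Fh_F|j_F| .$$

Since $w_\ell$ is continuous, the jump of $\nabla w_\ell$ across $F$ has length $|j_F|$. As $E$ and $E'$ have the same outer normal, passing around $z$ gives $|j_E-j_{E'}|\le\sum_F|j_F|$. By shape regularity, the edges at $z$ are bounded in number and comparable in length. Therefore

$$\begin{aligned}
(h_E+h_{E'})|j_E|&\le|h_Ej_E+h_{E'}j_{E'}|+h_{E'}|j_E-j_{E'}|\\
&\lesssim\sum_Th_T\|f-cw_\ell\|_{0,T}+\sum_Fh_F|j_F| .
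\end{aligned}$$

We square, note that $h_E^2|j_E|^2=h_E\|j_E\|_{0,E}^2$, and sum over the Neumann edges. Each triangle and each interior edge occurs a bounded number of times. □

The following example is not needed for the proofs above. It shows that, in the presence of an isolated edge, (5.1) with $\eta_\ell^\circ$ need not hold with a constant independent of the mesh and the data.

**Example 7.2** Let $\Omega=(0,3)^2$, $c=0$ and $\Gamma_D=([0,1]\cup[2,3])\times\{0\}$. For $0\le k\le\ell$, we tile the strip $2-2^{1-k}<x_2<2-2^{-k}$ by one row of squares of side $2^{-k}$. The rest of $\Omega$ is tiled by squares of side $2^{-\ell}$. Joining the centre of each square to all vertices of the tiling on its boundary gives a conforming mesh $\mathcal T_\ell$ of right isosceles triangles.

The segment $E_0=[1,2]\times\{0\}$ is an isolated Neumann edge with both endpoints in $\Gamma_D$. Hence $V_\ell$ is also the finite element space for the problem with a Dirichlet condition on the whole side $x_2=0$.

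Let $f:=\max(x_2-2,0)\in S_\ell$. The solution of the latter problem with load $f$ is the function $w=w(x_2)$ with $-w''=f$ and $w(0)=w'(3)=0$. It is of class $C^2$ and equals $x_2/2$ for $x_2\le2$. Its nodal interpolants thus converge to $w$ in $H^1(\Omega)$, and by Céa's lemma so does $G_\ell f$. Lemma 6.2, applied to that problem with $f_\ell=f$, gives $\eta_\ell^\circ[f]\to0$. However, $Gf\ne w$, because $w$ has normal derivative $-1/2$ on $E_0$.

On level $\ell$ we choose $u^d=u_\ell^d=f$ and $y^d=G_\ell f$. The unconstrained optimal state and control are bounded, since $G$ maps $L^2(\Omega)$ into $L^\infty(\Omega)$ by Stampacchia's truncation argument [13]. If $\psi=\psi_\ell$ is a sufficiently large constant, then (2.2) holds with $\sigma=0$, and (3.1) is solved by

$$u_\ell=f,\qquad y_\ell=G_\ell f,\qquad\bar p_\ell=\sigma_\ell=0 .$$

Consequently, $e_{c,\ell}=osc_\ell(u^d)=0$ and $\eta_\ell^\circ=\eta_\ell^\circ[f]\to0$. On the other hand, (2.1) and (4.5) give

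$$\|e_y\|_1+\gamma^{-1}\|e_u\|_0\ge\|Gf-G_\ell f\|_1\to\|Gf-w\|_1>0 .$$
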